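# The Simplex Method for Quasi-monotonic Objectives on Matroids and 0/1-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many vertex-to-vertex steps the simplex method needs when the objective is an arbitrary continuous, explicitly quasi-monotonic function. This class contains the fractional linear objectives with positive denominator. If the pivoting rule is unrestricted, then every 0/1-polytope has such an objective for which an improving path visits all vertices. The greatest improvement rule, however, always takes $O(n^2\log^3 n)$ steps on a matroid polytope with $n$ elements, and it can take $\Omega(n^2)$ steps on the cube. Over all 0/1-polytopes in $\mathbf R^n$, its worst case is $\Theta(n^3\log n)$ steps.

The validity of the simplex method for quasi-monotonic objectives goes back to Martos [10]. Zhang [15] uses this class to justify the method, and proves that for a *fractional linear* objective every pivoting rule takes $O(n^5)$ steps on a matroid polytope. His count uses the fact that the reduced costs are affine functions of the objective value, so that two of them change order at most once. For a general quasi-monotonic objective there is no such limit. It is therefore natural to ask how much of the polynomiality is due to quasi-monotonicity alone.

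The closest bounds in the literature concern objectives described by one or two cost vectors. For linear objectives on 0/1-polytopes, De Loera, Kafer and Sanità [4] and Black *et al.* [2] give strongly polynomial bounds on the number of steepest-edge steps. Deza and Pokutta [5] obtain $O(n^2\log n)$ for the $\ell_1$-steepest rule, and a lower bound $\Omega(n^{3/2})$ for maximum-ratio augmentation. For fractional objectives, Dinkelbach's method and its acceleration, which do not follow edges, are analysed by Radzik [12] and Dadush *et al.* [3]. These arguments use arithmetic properties of fixed cost vectors, which are not available here. On the cube, Hammer *et al.* [8] study vertex-following algorithms for the related class of threshold functions.

Section 2 contains the basic tools and the result on unrestricted rules. Matroids are treated in Section 3, and general 0/1-polytopes in Section 4.

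## 1 Introduction

Our problem is

$$\max\{g(x):\ x\in P\},\tag{1}$$

where $P$ is a polytope and $g:P\to\mathbf R$.

**Definition 1.1 (Quasi-monotonic Function)**
The function $g$ is *quasi-monotonic* if

$$\min\{g(x),g(y)\}\le g(\lambda x+(1-\lambda)y)\le\max\{g(x),g(y)\}$$

for all $x,y\in P$ and $0<\lambda<1$. It is *explicitly* quasi-monotonic if, in addition, both inequalities are strict whenever $g(x)\ne g(y)$.

The following is assumed throughout.

**Assumption 1.2**
*$P$ is the convex hull of a nonempty subset of $\{0,1\}^n$, where $n\ge2$. The function $g$ is continuous and explicitly quasi-monotonic on $P$.*

Some strictness is needed for the simplex method to be correct. For $\max\{0,x_1+x_2-1\}$ on the unit square, the origin has no better neighbour but is not optimal.

A typical objective is obtained from continuous nonincreasing functions $\phi_1,\dots,\phi_n$ on $\mathbf R$, by letting $g(x)$ be the root $\gamma$ of $\sum_i\phi_i(\gamma)x_i=\gamma$. The graphs of the $\phi_i$ may cross arbitrarily often.

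**Definition 1.3 (Matroid Polytope)**
A *matroid polytope* is the convex hull of the incidence vectors of either the independent sets or the bases of a matroid on $S=\{1,\dots,n\}$. In the second case it is called a *base polytope*.

We identify sets with their incidence vectors and write $y(A)=\sum_{i\in A}y_i$. The unit vectors are $e_i$, and $\|\cdot\|$ is the $\ell_1$-norm. A *step* is a move to an adjacent vertex, so degenerate pivots are not counted.

## 2 Quasi-monotonic Programming

In this section we translate between objectives and decreasing sequences of affine functions. One direction serves the upper bounds, and the other serves the lower bounds.

**Definition 2.1**
A *linearization* of $g$ at $x$ is an affine function $h$ such that $h(y)$ and $g(y)-g(x)$ have the same sign (positive, zero or negative) for every $y\in P$.

**Lemma 2.2**
*A continuous function on $P$ is explicitly quasi-monotonic if and only if it has a linearization at every point.*

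**Proof**
A linearization at an interior point of a segment either vanishes at both ends or has opposite signs there. This gives the "if" part.

Conversely, let $\gamma=g(x)$. If $\gamma$ is the minimum or maximum of $g$, then $\{g=\gamma\}$ is convex and contains every segment whose interior it meets. So it is a face, and a suitably signed affine function defining this face is a linearization.

Otherwise $\{g<\gamma\}$ and $\{g>\gamma\}$ are nonempty, convex and open in $P$. Separate them by an affine function $h$ that is not constant on $P$. By openness, $h<0$ on the first set and $h>0$ on the second. By strictness, every point with value $\gamma$ is a limit of points of either set, so $h$ vanishes there. □

**Algorithm GI (Greatest Improvement)**

**Step 0** Let $x$ be any vertex of $P$.

**Step 1** If no neighbour $y$ of $x$ has $g(y)>g(x)$, stop.

**Step 2** Replace $x$ by any neighbour with the largest value of $g$, and go to Step 1.

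The last vertex maximizes its own linearization over $P$, so it solves (1). The algorithm only compares values of $g$. Linearizations are used in the analysis alone.

**Lemma 2.3**
*Let $x^0,\dots,x^m$ be a run of Algorithm GI. There are linearizations $h_t$ at $x^t$ with $h_0\ge h_1\ge\dots\ge h_m$ on $P$. Moreover, for $t<m$ there is a neighbour $z^t$ of $x^t$ such that $\sigma_t:=h_t(z^t)>0$ and, for all $y\in P$,*

$$h_t(y)\le\sigma_t\|y-x^t\|,\qquad h_{t+1}(z^t)\le0,\tag{2}$$

$$h_{t+1}\big(x^t+(y-x^t)/n\big)\le0.\tag{3}$$

**Proof**
Take any linearizations. Then $h_{t+1}<0$ on $P\cap\{h_t\le0\}$. By linear programming duality, $h_{t+1}<\lambda h_t$ on $P$ for some $\lambda\ge0$. Evaluating at $x^{t+1}$ shows that $\lambda>0$. Successive rescaling therefore makes the sequence decreasing.

Let $z^t$ maximize $h_t$ among the neighbours $y^i$ of $x^t$. Write $y-x^t=\sum_i\lambda_i(y^i-x^t)$ with $\lambda_i\ge0$. The function $\|\cdot-x^t\|$ is affine on the unit cube, so

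$$\sum_i\lambda_i\le\sum_i\lambda_i\|y^i-x^t\|=\|y-x^t\|\le n.$$

This gives the first inequality in (2). It also puts the point in (3) in the convex hull of $x^t$ and its neighbours. By Step 2, $h_{t+1}\le0$ on that hull. □

**Definition 2.4**
A *chain* is an edge path $p^0,\dots,p^m$ together with affine functions $h_0\ge\dots\ge h_m$ on $P$, such that $h_t(p^t)=0$ for all $t$ and $h_t(p^{t+1})>0$ for $t<m$. It is *forcing* if, for each $t<m$, $h_{t+1}(y)<0$ at every neighbour $y\ne p^{t+1}$ of $p^t$.

**Lemma 2.5**
*For every chain there is an objective satisfying Assumption 1.2 with $g(p^t)=t$. If the chain is forcing, $g$ can be chosen so that Algorithm GI, started at $p^0$, follows the path without ties.*

**Proof**
Let $d_t=h_t-h_{t+1}$. Put $\tilde h_0=h_0$ and

$$\tilde h_{t+1}=\tilde h_t-\tilde h_t(p^{t+1})\,\frac{d_t+\epsilon}{d_t(p^{t+1})+\epsilon}.$$

Then $\tilde h_t(p^t)=0$, and $\tilde h_t\to h_t$ as $\epsilon\to0$. For small $\epsilon>0$ all the strict inequalities of Definition 2.4 persist, and $\tilde h_0>\dots>\tilde h_m$ on $P$.

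Define $H_\gamma$ for $0\le\gamma\le m$ by interpolating linearly between the functions $H_t=\tilde h_t$. Put $H_\gamma=H_0-\gamma$ for $\gamma<0$, and $H_\gamma=H_m+m-\gamma$ for $\gamma>m$. Let $g(y)$ be the unique root $\gamma$ of $H_\gamma(y)=0$. This function is continuous and has the linearization $H_{g(x)}$ at $x$, so Lemma 2.2 applies. In the forcing case, every neighbour $y\ne p^{t+1}$ of $p^t$ has $g(y)<t+1$. □

We can now see that no polynomial bound holds for unrestricted rules. The path below is a Hamilton path of the kind constructed by Merino and Mütze [11]. We supply an objective that increases along it.

**Theorem 2.6**
*For every 0/1-polytope and every starting vertex, there is an objective satisfying Assumption 1.2 and a strictly improving edge path that visits all vertices.*

**Proof**
We build a chain by induction on the number of vertices. For a single vertex take $h_0=0$. Otherwise choose a nonconstant coordinate $y_i$, and assume by symmetry that it is $0$ at the start.

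Take a chain $(p^t,h_t)_{0\le t<k}$ through all vertices of the face $y_i=0$. Since $p^{k-1}$ does not maximize $y_i$, it has a neighbour in the face $y_i=1$. From that neighbour take a chain through the second face, with functions $h'_t$. Join the paths, and use the functions

$$h_t+(k-t)My_i,\qquad\text{followed by}\qquad h'_t-(t+1)M(1-y_i).$$

For large $M$ they decrease at every vertex and form a chain. Lemma 2.5 completes the proof. □

## 3 Matroid Quasi-monotonic Programming

For the free matroid, Theorem 2.6 gives an improving path with $2^n-1$ steps. The main result of this section is that Algorithm GI needs only slightly more than a quadratic number.

**Theorem 3.1**
*Let $P$ be a matroid polytope on $n$ elements, and let $g$ satisfy Assumption 1.2. From any vertex, and with any tie-breaking, Algorithm GI reaches an optimum in $O(n^2\log^3n)$ steps.*

**Remark**
Adjacent vertices differ by an insertion, a deletion or an exchange. So a step needs $O(n^2)$ independence tests and comparisons of values of $g$.

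We use two standard facts (see [7] and [14, Chapter 39]). The *exchange graph* of a base $y$ joins $i\notin y$ to $j\in y$ when $y+e_i-e_j$ is a base.

**(M1)** Each face $F$ of a base polytope is the base polytope of a matroid on $S$. The connected components $C$ of this matroid are those of the exchange graph of any of its bases. The affine hull of $F$ is obtained by fixing all the sums $y(C)$. We call these sets the *components of $F$*. The components of a subface refine them.

**(M2)** If $y'$ is a base, the exchange graph of $y$ has a perfect matching on $y\triangle y'$. Conversely, if it has exactly one perfect matching on $y\triangle y'$, then $y'$ is a base.

We also need a lemma on growing pseudometrics. Its potential is a smoothed form of the ball-counting used for metric decompositions, as in [6].

**Lemma 3.2**
*Let $\delta_t$ be a finite sequence of pseudometrics on $S$, let $\rho_t=\sum_{u<t}\delta_u$, and let $R>0$. There are numbers $\eta_t(i)\ge0$ with $\sum_t\eta_t(i)\le15R\ln n$ for every $i$, such that*

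$$\rho_t(i,j)\le R\quad\Longrightarrow\quad\min\{R,\delta_t(i,j)\}\le\eta_t(i)+\eta_t(j).$$

**Proof**
The numbers $Z_t(i)=\sum_l\exp(-\rho_t(i,l)/R)$ lie in $[1,n]$ and decrease with $t$. Put $\eta_t(i)=15R\ln(Z_t(i)/Z_{t+1}(i))$. Their sum over $t$ is at most $15R\ln n$.

Fix $t$. Let $\bar\delta=\min\{R,\delta_t\}$, which is again a pseudometric, and let $p_i(l)=\exp(-\rho_t(i,l)/R)/Z_t(i)$. Then

$$\ln\frac{Z_t(i)}{Z_{t+1}(i)}\ \ge\ \sum_lp_i(l)\big(1-\exp(-\delta_t(i,l)/R)\big)\ \ge\ \frac1{2R}\sum_lp_i(l)\bar\delta(i,l).$$

If $\rho_t(i,j)\le R$, then $p_i\le\exp(2)\,p_j$. Average the inequality $\bar\delta(i,j)\le\bar\delta(i,l)+\bar\delta(j,l)$ with weights $p_i(l)$, and use $2\exp(2)<15$. □

**Proof of Theorem 3.1**
Take $x^t,z^t,h_t,\sigma_t$ from Lemma 2.3, and put $G_t=\max_Ph_t$. Then $G_t$ is nonincreasing, $G_m=0$, and

$$\sigma_t\le G_t\le n\sigma_t\qquad(t<m).\tag{4}$$

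Besides this, we shall use only (2), the adjacency of $x^t$ and $z^t$, the equation $h_t(x^t)=0$, and the monotonicity of the $h_t$.

We may therefore assume that $P$ is a base polytope. Indeed, for the independent sets of a matroid of rank $r$, add $r$ free elements and truncate to rank $r$. Complete each pair $x^t,z^t$ to adjacent bases using the new elements, and let $h_t$ ignore the new coordinates. All the listed properties are preserved, and $n$ at most doubles.

Let $F_t$ be the smallest face containing all vertices with $h_t\ge0$. These faces decrease with $t$, so at most $n$ of them are distinct. We prove three lemmas about them.

**Lemma 3.3**
*We have $h_t\ge-n^2G_t$ on $F_t$.*

**Proof**
Sort the coefficients of $h_t$, and cut $S$ into groups wherever two consecutive coefficients differ by more than $G_t$. Let $A$ be the set above a cut, and let $r(A)$ be its rank. A base with $y(A)<r(A)$ admits an exchange that increases $y(A)$. This exchange increases $h_t$ by more than $G_t$, so $h_t(y)<0$.

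Consequently $y(A)=r(A)$ on $F_t$, and the coordinate sum of each group is constant on $F_t$. Coefficients within a group differ by at most $nG_t$. Since $x^t\in F_t$ and $h_t(x^t)=0$, the lemma follows. □

For $\sigma$ an integer power of $2$, let $I(\sigma)=\{t:\ \sigma\le\sigma_t<2\sigma\}$.

**Lemma 3.4**
*All but at most $n^2$ steps lie in $O(n\log n)$ of the sets $I(\sigma)$.*

**Proof**
Consider a maximal interval $a\le t\le b<m$ on which $F_t$ is constant. Regard $z^t-x^t=e_i-e_j$ as an edge $ij$ on the node set $S$.

For $a\le u<t\le b$, both $x^u$ and $z^u$ lie in $F_b$, and their $h_t$-values belong to $[-n^2G_b,0]$. So the coefficients of $h_t$ differ by at most $n^2G_b$ along the edge of step $u$. If the ends of the edge of step $t$ are connected by these earlier edges, it follows that $\sigma_t\le n^3G_b$. They are so connected for all but $n-1$ steps of the interval.

By (4), $\sigma_t\ge G_b/n$ throughout the interval. Each of the at most $n$ intervals thus contributes $O(\log n)$ values of $\sigma$. □

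Now fix $\sigma$ with $I(\sigma)\ne\emptyset$. Let $s=s(\sigma)$ be its first step, and let $\tau=\tau(\sigma)$ be the first time with $G_\tau\le\sigma/n^2$. Every step of $I(\sigma)$ precedes $\tau$. In each component $C$ of $F_s$, choose a largest component $C'$ of $F_\tau$. Put

$$X=X(\sigma)=\bigcup_C(C\setminus C'),\qquad k=|X|+1\le n.$$

The third lemma says that many steps of one size force many elements to split off.

**Lemma 3.5**
$|I(\sigma)|=O(kn\log n)$.

**Proof**
Scale all the $h_t$ by a common factor so that $\sigma=1$. Then $h_s\le2n$ on $P$, and $h_t\ge-1$ on $F_\tau$ for $t\le\tau$.

For $s\le t<\tau$ let $d_t=h_t-h_{t+1}$, which is nonnegative on $P$. Let $\delta_t(i,j)$ be the absolute difference of its $i$-th and $j$-th coefficients. Put $\rho_t=\sum_{s\le u<t}\delta_u$ and $\rho=\rho_\tau$.

Suppose $P$ contains a parallelotope with centre $c$ and edge vectors $e_i-e_j$, $ij\in J$. Nonnegativity of $d_u$ on it gives $\sum_{ij\in J}\delta_u(i,j)\le2d_u(c)$. Hence

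$$\sum_{ij\in J}\rho_t(i,j)\le2\big(h_s(c)-h_t(c)\big).\tag{5}$$

*a) Moving into $F_\tau$.* Every vertex $x$ of $F_s$ has an associated vertex $\hat x$ of $F_\tau$ that differs from it in at most $2|C\cap X|$ elements of each component $C$ of $F_s$.

To see this, fix a vertex $x^*$ of $F_\tau$. While the current base differs from $x^*$ at some $i\in X$, use (M2) in $F_s$ to exchange $i$ with another element at which they differ. Each exchange takes place within a component of $F_s$. The resulting base agrees with $x^*$ on $X$ and has the same sum on each $C$. So it has the same sums on all components of $F_\tau$, and it belongs to $F_\tau$ by (M1).

*b) Distances.* Let $y=\hat x^s$, and let $\Gamma$ be the exchange graph of $y$ in $F_\tau$. If $i$ and $j$ are at distance $l$ in $\Gamma$, then

$$\rho(i,j)\le8l+20k.\tag{6}$$

Indeed, split a shortest path into two matchings. The path has no chords, so by (M2) every subset of either matching can be exchanged simultaneously. Each matching thus spans a parallelotope in $F_\tau$, whose centre is within distance $l+2k$ of $x^s$. By (2) and (5), its edges have total $\rho$-length at most $2(2(l+2k)+1)$. This proves (6).

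*c) Representatives.* Fix an element $o_C$ of each $C'$. Put $\bar i=o_C$ for $i\in C'$, and $\bar i=i$ for $i\in X$. We claim that for arbitrary sets $Y_t\subseteq S$ with $|Y_t|\le2k$,

$$\sum_t\sum_{i\in Y_t}\delta_t(i,\bar i)=O(kn).\tag{7}$$

In each $C'$ choose a maximal set of centres, including $o_C$, whose pairwise distances in $\Gamma$ exceed $2k$. Every $i\in C'$ is within distance $2k$ of a centre $\zeta(i)$. The centres of $C'$ can therefore be joined by a tree, each of whose edges has its ends within distance $4k+1$.

If $C'$ has more than one centre, their balls of radius $k$ are disjoint and have more than $k$ elements each. So the union $\mathcal T$ of all these trees has at most $n/k$ edges. By the triangle inequality, the sum in (7) is at most

$$\sum_{i\notin X}\rho(i,\zeta(i))+2k\sum_{ij\in\mathcal T}\rho(i,j).$$

Each value of $\rho$ here is $O(k)$ by (6). This proves (7).

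*d) Counting.* For $t\in I(\sigma)$, the vertex $z^t$ lies in $F_s$, and $d_t(z^t)\ge1$ by (2). Therefore

$$1\le d_t(y)+\min\{1,|d_t(\hat z^t)-d_t(y)|\}+\min\{1,|d_t(z^t)-d_t(\hat z^t)|\}.\tag{8}$$

We sum the three terms separately over $t\in I(\sigma)$. The first contributes at most $h_s(y)-h_\tau(y)\le4k+1$.

For the second, (M2) gives a perfect matching of $\Gamma$ on $\hat z^t\triangle y$. Its edges have $\rho$-length at most $28k$. Lemma 3.2 with $R=28k$ bounds this term by $\sum_{i\in S}\eta_t(i)$, so its contribution is $O(kn\log n)$.

For the third, let $Y_t=z^t\triangle\hat z^t$. Consider the face of $P$ on which the coordinates outside $Y_t$ agree with $z^t$, and let $v$ be a vertex maximizing $h_t$ on it. From any vertex $p$ of this face there is an edge path to $v$ on which $h_t$ does not decrease and no coordinate changes twice. To find it, restrict to the face where the common coordinates of $p$ and $v$ are fixed, take an edge on which $h_t$ does not decrease, and repeat.

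Apply this to $z^t$ and $\hat z^t$. It expresses $z^t-\hat z^t$ as a sum of vectors $e_i-e_j$ with $i,j\in Y_t$, in which each element occurs at most twice. Each vector is that of an edge on which $h_t\ge-1$. Hence $\rho_t(i,j)\le4n+2$ by (5), and $\rho_t(\bar i,\bar j)\le62n$ by (6).

Let $\eta'_t$ be given by Lemma 3.2 with $R=62n$. The third term in (8) is at most

$$2\sum_{i\in Y_t}\big(\delta_t(i,\bar i)+\eta'_t(\bar i)\big).$$

The terms $\delta_t(i,\bar i)$ are covered by (7). By a),

$$\sum_{i\in Y_t}\eta'_t(\bar i)\le\sum_{i\in X}\eta'_t(i)+\sum_C2|C\cap X|\,\eta'_t(o_C),$$

and the right side sums over $t$ to $O(kn\log n)$. This proves Lemma 3.5. □

It remains to add up the sizes of the sets $X(\sigma)$. If $i\in X(\sigma)$, then the component of $F_t$ containing $i$ loses at least half its elements between times $s(\sigma)$ and $\tau(\sigma)$. If $\sigma'\le\sigma/(2n^3)$, then (4) gives $G_{s(\sigma')}\le\sigma/n^2$, and so $\tau(\sigma)\le s(\sigma')$.

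The powers of $2$ thus fall into $O(\log n)$ classes, within each of which these time intervals do not overlap. In one class, each element belongs to at most $\log_2n$ of the sets $X(\sigma)$. Hence $\sum_\sigma|X(\sigma)|=O(n\log^2n)$. Lemmas 3.4 and 3.5 now give

$$m\le n^2+O(n\log n)\cdot O(n\log^2n+n\log n)=O(n^2\log^3n).$$

This proves Theorem 3.1. □

We next show that the exponent $2$ cannot be lowered. At a vertex $p^t$ of a cube, write

$$h_t(y)=\sum_ja_j\,|y_j-p^t_j|,$$

and call $a_j$ the *gain* of coordinate $j$. Suppose step $t$ flips a coordinate of gain $\sigma_t$, changes its gain to $-\sigma_t$, and adds $\theta_j$ to each other gain. Then

$$h_t(y)-h_{t+1}(y)=\sigma_t-\sum_j\theta_j\,|y_j-p^t_j|.\tag{9}$$

Since $h_{t+1}(p^t)=-\sigma_t$, the step is forcing if all new gains are smaller than $\sigma_t$.

**Theorem 3.6**
*For even $n$, there is an objective on $[0,1]^n$ satisfying Assumption 1.2 for which Algorithm GI takes at least $n(n+2)/4$ steps from the origin.*

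**Proof**
We construct a forcing chain from any given vertex, by induction from the trivial case $n=0$. Number the coordinates $0,\dots,n-1$, flip them in this order, and put $\sigma_t=2n-t$.

At time $t<n$, give coordinate $j$ the gain $\sigma_j$ if $j\ge t$, the gain $-\sigma_j$ if $j=t-1$, and the gain $-1$ if $j<t-1$. The only increment in (9) is $\theta_{t-1}=\sigma_t$, for $t\ge1$. So these functions decrease, and the first $n-1$ steps are forcing.

Let $F$ be the face on which the last two coordinates have been flipped. On $F$ we have $h_{n-1}\ge(n+1)-(n-2)>0$. Also, $p^n$ is the only neighbour of $p^{n-1}$ in $F$.

Continue from $p^n$ with the inductive chain on $F$. Replace its functions $h'_j$ by $\epsilon h'_j-(j+1)M\operatorname{dist}(y,F)$, where the $\ell_1$-distance to $F$ is affine on the cube. For small $\epsilon>0$ and then large $M$, the whole sequence is a forcing chain. Its length is $n+(n-2)+\dots+2$, and Lemma 2.5 applies. □

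## 4 0/1 Quasi-monotonic Programming

In this section the matroid structure is dropped. The number of steps remains polynomial, but the exponent rises by one, and we can determine the exact order.

**Theorem 4.1**

(1) *For every 0/1-polytope in $\mathbf R^n$ and every objective satisfying Assumption 1.2, Algorithm GI reaches an optimum in $O(n^3\log n)$ steps.*

(2) *For all large $n$, there are such a polytope, such an objective and a starting vertex for which it takes $\Omega(n^3\log n)$ steps, regardless of tie-breaking.*

For part (1) we measure progress by volume. In the next two lemmas, $Q$ is a polytope of dimension $d\ge1$, and $\mu$ is the uniform probability measure on $Q$. The first lemma is essentially a case of Minkowski's first inequality [13].

**Lemma 4.2**
*Let $h$ be affine with $\max_Qh=1$, and suppose that $K=Q\cap\{h\le0\}$ has measure $\kappa>0$. If $v\in Q$ and $h(v)\ge1/n$, then*

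$$\mu(\operatorname{conv}(K\cup\{v\}))\ge\kappa^{1-1/(nd)}.$$

**Proof**
Let $\Phi(s)=\mu(h\le s)$. By the Brunn–Minkowski inequality, $\Phi^{1/d}$ is concave on $[\min_Qh,1]$. Evaluating its tangent at $0$ in the point $1$ gives

$$\Phi'(0)/d\ge\kappa^{1-1/d}-\kappa.$$

The pyramid with base $Q\cap\{h=0\}$ and apex $v$ has measure $h(v)\Phi'(0)/d$. So the hull has measure at least $(1-1/n)\kappa+\kappa^{1-1/d}/n$. The arithmetic-geometric mean inequality finishes the proof. □

**Lemma 4.3**
*In the notation of Lemma 2.3, let $Q=\operatorname{conv}\{x^a,\dots,x^m\}$. If $a+d<b<m$, then*

$$\mu(h_b\ge0)\le A\exp\Big(-\frac{b-a-d}{n^2}\Big),\qquad A:=n(n+2)\ln(n+1).$$

**Proof**
For $a\le t\le b$, rescale each $h_t$ so that $\max_Qh_t=1$. The sets $K_t=Q\cap\{h_t\le0\}$ increase with $t$. Put $v^a=x^a$. By (3), there are points $v^{t+1}\in K_{t+1}$ with $h_t(v^{t+1})\ge1/n$.

We first bound $\mu(K_{a+d})$ from below. Let $-\epsilon$ be the least value taken on $Q$ by any of $h_a,\dots,h_{a+d}$. We claim that

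$$\epsilon/(1+\epsilon)\ge(n+1)^{-(d+2)}.\tag{10}$$

This is clear if $\epsilon\ge1$, so suppose that $\epsilon<1$. The $d+2$ points $v^a,\dots,v^{a+d+1}$ have an affine dependence with coefficients $\lambda_i$, normalized by $\sum_i|\lambda_i|=1$. Put $r_t=\sum_{i>t}|\lambda_i|$. Then $r_a\ge1/2$ and $r_{a+d+1}=0$.

For $a\le t\le a+d$, apply $h_t$ to this dependence. We have $|h_t(v^i)|\le\epsilon$ for $i\le t$, and $|h_t|\le1$ on $Q$. It follows that $(r_t-r_{t+1})/n\le\epsilon+r_{t+1}$, that is,

$$r_t+\epsilon\le(n+1)(r_{t+1}+\epsilon).$$

Hence $1/2+\epsilon\le(n+1)^{d+1}\epsilon$, which gives (10).

Shrink $Q$ by the factor $\epsilon/(1+\epsilon)$ towards a point where the value $-\epsilon$ is attained. The image lies in the corresponding $K_t$. So $\ln(1/\mu(K_{a+d}))\le A$.

By Lemma 4.2, each further step multiplies $\ln(1/\mu(K_t))$ by at most $1-1/n^2$. Finally, $\mu(h_b\ge0)=1-\mu(K_b)\le\ln(1/\mu(K_b))$. □

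**Proof of Theorem 4.1 (1)**
For an integral polytope $Q$ of dimension $d$, let $V(Q)$ be $d!$ times its volume relative to the integer lattice of its affine hull. This is a positive integer. Forming a pyramid with an integral apex multiplies it by a positive integer. So $V$ is monotone under inclusion, even between different dimensions, and $V(Q)\le n!$ for $Q\subseteq[0,1]^n$.

Let $Q_t=\operatorname{conv}\{x^t,\dots,x^m\}$. Divide $0,\dots,m-1$ into at most $n$ maximal intervals $[a,b]$ on which $\dim Q_t$ is constant. Since $h_b\ge0$ on $Q_b$, Lemma 4.3 gives

$$b-a\le n+n^2\big(\ln A+\ln V(Q_a)-\ln V(Q_b)\big).$$

This inequality is trivial when $b-a\le\dim Q_a$. Summing over the intervals yields

$$m\le n(n+1)+n^2(n\ln A+\ln n!)=O(n^3\log n).\qquad\square$$

For part (2) we need many 0/1-vectors on which a linear function decreases geometrically. Such sequences are known (cf. [12]). We include a proof, using the Fourier idea of Håstad [9] and Alon and Vũ [1].

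**Lemma 4.4**
*For large $N=4^k$, there are $a^0,\dots,a^{L+1}\in\{0,1\}^N$, with $L=\Theta(N\log N)$, and a linear function $c$ whose values $c_s=c(a^s)$ satisfy $c_s\ge10^6c_{s+1}>0$.*

**Proof**
Index the coordinates by $\xi\in\{\pm1\}^{2k}$. List $N/2$ distinct sets $A_i\subseteq\{1,\dots,2k\}$ of size at least $k$, in order of nonincreasing size. Put

$$\lambda_i(y)=2^{|A_i|-2k}\sum_\xi y_\xi\prod_{j\in A_i}\xi_j.$$

For $1\le r\le2^{k-1}$, choose $r$ sign patterns on $A_i$ with product $1$. Let $y(i,r)$ indicate those $\xi$ that extend one of these patterns. Then $\lambda_i(y(i,r))=r$. For $j<i$ we have $A_j\not\subseteq A_i$, so $\lambda_j(y(i,r))=0$.

Thus $c=\sum_j\epsilon^j\lambda_j$ takes the value $\epsilon^i(r+O(\epsilon))$ at $y(i,r)$. For each $i$ in turn, let $r$ run downwards through the powers of $2\cdot10^6$ in its range. For small $\epsilon>0$, this sequence has the required properties. □

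**Proof of Theorem 4.1 (2)**
Let $N$ be a large power of $4$. We construct a forcing chain in $\mathbf R^{55N}$ with $L$ stages, each of at least $N^2/8$ steps. Other values of $n$ are obtained by adding zero coordinates.

The coordinates have three roles. A *token* sweeps back and forth, and accounts for most of the steps. A walk between *codewords* restores the gains of the token. Finally, fourteen *clocks* make the change of objective between stages monotone.

*a) Clocks and codewords.* List the pairs $(i_s,j_s)\in\{1,\dots,N\}^2$, $s=0,1,\dots$, so that consecutive pairs differ in exactly one entry. With $a^s$ from Lemma 4.4, put

$$w^s=(a^s,e_{i_s},e_{j_s}),\qquad W=\operatorname{conv}\{w^0,\dots,w^{L+1}\}.$$

Let $u_s$ be the affine function on $W$ that counts the entries in which the pair of a vertex differs from $(i_s,j_s)$. It is $0$ at $w^s$, is $1$ at $w^{s\pm1}$, and is $1$ or $2$ at all other vertices. For $s\le L$ define

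$$\pi_s=c/c_s+(2-c_{s+1}/c_s)\,u_s+u_{s+1}-2.$$

Then $\pi_s(w^s)=\pi_s(w^{s+1})=0$, and

$$c_j/c_s\le\pi_s(w^j)\le c_j/c_s+4\qquad(j\ne s,s+1).\tag{11}$$

In particular, $w^s$ and $w^{s+1}$ are adjacent in $W$.

From a Hadamard matrix take words $H_1,\dots,H_N\in\{0,1\}^{2N}$ at pairwise distance $N$, and put $\beta^s=(H_{i_s},H_{j_s})$. Distinct words $\beta^s$ are at distance at least $N$, and consecutive ones at distance exactly $N$. A code is also used to keep iterates apart in [5].

*b) The path and the polytope.* We work in

$$P_0=[0,1]^N\times[0,1]^{12N}\times W^{14},$$

and write its points as $y=(v,b,\omega_1,\dots,\omega_{14})$. The part $b$ consists of three blocks, all initially equal to $\beta^0$. Stage $s$ begins with $v=e_1$ and all clocks $\omega_l$ at $w^s$. Let $q^s$ be the value of $b$ at that moment.

The *main part* of stage $s$ changes block $s\bmod3$ to its next codeword, one coordinate at a time. After every $16$ of these $N$ flips, the token $v$ sweeps from one end to the other. A sweep to the right is

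$$e_1,\ \ e_1+e_2,\ \ e_2,\ \ e_2+e_3,\ \ \dots,\ \ e_N,$$

and a sweep to the left is its reverse. The number of sweeps is even, so the token returns to $e_1$. The main part has $T=N+(N/16)(2N-2)\ge N^2/8$ steps.

The stage ends by moving the clocks to $w^{s+1}$, one after another. The whole path ends at the first vertex of stage $L$.

From the end of the main part of stage $s$ onwards, every path vertex satisfies

$$\|b-q^s\|\ge N+\tfrac1{12}\|b-q^{s+1}\|.\tag{12}$$

Indeed, until the end of stage $s+1$ the left side equals $N+\|b-q^{s+1}\|$. Afterwards, the two resting blocks hold codewords different from those in $q^s$, so the left side is at least $2N$.

Let $P$ be the convex hull of the path vertices and all their neighbours in $P_0$. At a path vertex, $P$ and $P_0$ have the same tangent cone and the same neighbours. Every vertex of $P$ has at most three ones in $v$.

*c) The functions in the main part.* We count time from the start of stage $s$. All functions of this stage are finally to be multiplied by $12^{-s}$. Put $\eta=1/(12NT)$ and $\sigma_t=1-t\eta$, and define on $W$

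$$\Pi^0=10^{-4}N\pi_s+10^{-2}Nu_s,\qquad\Pi^1=10^{-4}N\pi_s-\tfrac12(1-u_{s+1}).$$

Both functions vanish at $w^s$ and are at least $-1/2$. For $0\le t\le T$ let

$$h_t(y)=\sum_ja_j|y_j-p^t_j|-\sum_{l=1}^{14}\big((1-\nu)\Pi^0+\nu\Pi^1\big)(\omega_l).$$

Here the first sum runs over the coordinates of $v$ and $b$, and $\nu N$ is the number of flips of $b$ made so far in the stage. The gains $a_j$ change sign when their coordinate is flipped, and otherwise obey the following rules.

1) Initially, a coordinate of $b$ that will be flipped at time $t$ has gain $\sigma_t$. The other coordinates of $b$ have gain $\sigma_T$, and those of $v$ have gain $0$.

2) During each group of $16$ flips, the gains of $v$ move in equal increments to target values. The occupied coordinate has target $-\eta$. A coordinate that will be switched on at time $t$ of the coming sweep has target $\sigma_t$.

3) At a sweep step $t$, add $\sigma_t$ to the gain of the coordinate of $v$ that stays equal to $1$.

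Under rule 3, switching a coordinate on at time $t$ gives the previously occupied coordinate the gain $-\eta+\sigma_t=\sigma_{t+1}$. Switching the latter off gives the newly occupied coordinate the gain $-\sigma_t+\sigma_{t+1}=-\eta$. Thus step $t$ always has gain $\sigma_t$, and after a sweep all gains of $v$ lie in $[-1,0]$.

After step $t$, all gains are at most $\sigma_{t+1}$, and moving a clock gains at most $1/2$. So these steps are forcing.

At a sweep step, (9) gives $h_t\ge h_{t+1}$. At a flip of $b$, each increment in rule 2 is at most $1/8$, and a vertex of $P$ differs from $p^t$ in at most four coordinates of $v$. Also $\Pi^0-\Pi^1\le N/50+1/2$. Hence, on $P$ and for large $N$,

$$h_t-h_{t+1}\ge\sigma_t-\frac12-\frac{14}N\Big(\frac N{50}+\frac12\Big)>0.$$

*d) Moving the clocks.* Let $U_l=u_{s+1}(\omega_l)$. For $l=1,\dots,13$ put

$$h_{T+l}=h_{T+l-1}-9U_l-\tfrac l2U_{l+1}.$$

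These functions decrease. For $0\le l\le13$ they satisfy $h_{T+l}(p^{T+l})=0$ and $h_{T+l}(p^{T+l+1})=(l+1)/2$.

For $1\le l\le14$, every neighbour $y\ne p^{T+l}$ of $p^{T+l-1}$ has $U_l\ge1$ and $h_T(y)\le8$. So the first thirteen clock steps are forcing.

Let $h'$ be the initial function of stage $s+1$, divided by $12$. It vanishes at $p^{T+14}$. It remains to prove that

$$h'\le h_T-16\sum_lU_l\qquad\text{on }P.\tag{13}$$

This implies both that $h'\le h_{T+13}$ and that the last step is forcing.

The right side of (13) minus its left side equals $B(y)+7+\sum_l\Delta(\omega_l)$. Here $B$ collects the terms in $v$ and $b$, and

$$\Delta=\tfrac N{12}\big(10^{-4}\pi_{s+1}+10^{-2}u_{s+1}\big)-10^{-4}N\pi_s-16.5\,u_{s+1}.$$

We have $\Delta(w^{s+1})=0$. For large $N$, (11) gives

$$\Delta(w^j)\ge N/1200-16.5-5\cdot10^{-4}N\ge0\qquad(j>s+1),$$

$$\Delta(w^j)\ge10^{-4}N\,(10^6/12-5)\,c_j/c_s\ge8N\qquad(j\le s).$$

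To estimate $B$, round the gains of $b$ at time $T$ to $\pm1$. This changes $h_T$ by at most $1$, and turns its terms in $b$ into $\|b-q^s\|-N$. Its terms in $v$ contribute at least $-4$. Therefore every vertex $y$ of $P$ satisfies

$$B(y)\ge\|b-q^s\|-N-\tfrac1{12}\|b-q^{s+1}\|-5\ge-2N-5.$$

If some clock of $y$ is at $w^j$ with $j\le s$, then (13) follows at $y$. Otherwise $y$ is, or is adjacent to, a path vertex that comes after the main part of stage $s$. By (12), $B(y)\ge-5-13/12>-7$, and (13) follows again.

We have obtained a forcing chain with at least $LN^2/8=\Omega(N^3\log N)$ steps. Lemma 2.5 completes the proof of Theorem 4.1. □

**Remarks**

(1) Both upper bounds also hold for the steepest-edge rule, which maximizes $h_t(y)/\|y-x^t\|_p$ over the neighbours $y$, for any $1\le p\le\infty$. For that rule, (2) holds with $z^t=x^{t+1}$. In Lemma 4.3 one takes $v^{t+1}=x^{t+1}$ instead of using (3).

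(2) Theorem 4.1 bounds the number of steps only. On a general 0/1-polytope, finding a best neighbour is NP-hard even for a linear objective [4].

(3) For matroids, a factor $\log^3n$ remains between Theorems 3.1 and 3.6. We also leave open whether polynomially short improving paths exist for these objectives on polymatroids with arbitrary real rank functions.
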